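\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\T}{\mathsf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Linear Regression Games: Equilibria and Convergence from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahuja, Shanmugam and Dhurandhar \cite{lrg} introduced a regression game on an $\ell_\infty$ ball as a route to out-of-distribution (OOD) generalization. Their main result is a formula for the equilibrium predictor, together with a guarantee that best response dynamics compute it. In this work, we give a half-page proof under the same assumptions. One inequality for a round of play yields the existence of an equilibrium, the formula, and termination with an explicit bound. We also show that the formula is false if it is read as a statement about every Nash equilibrium. It holds for the equilibrium that the algorithm reaches, and any equilibrium that violates it is strictly worse for both players. The algorithm's advantage over empirical risk minimization (ERM) follows in a few lines.
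\end{abstract}

\section{Introduction}

A pneumonia detector can score well by recognizing which hospital took the X-ray, and then lose accuracy at a new hospital \cite{zech}. Invariant risk minimization \cite{irm} and its game-theoretic version \cite{irmg} try to prevent such failures by comparing several training environments.

For linear regression, \cite{lrg} turned this idea into an algorithm with guarantees. Two environments each choose a vector in a box, and their sum is the predictor. Theorem~2 of \cite{lrg} describes the sum at a Nash equilibrium (NE). A feature gets weight zero if its two least squares coefficients have opposite signs, and otherwise it gets the coefficient nearer to zero. Theorem~3 of \cite{lrg} says that alternating best responses, started at zero, output this predictor.\footnote{Statement numbers refer to the arXiv version of October 2020.}

The argument in \cite{lrg} has four stages. Existence is taken from Debreu's theorem. A lemma based on Lagrange duality places a player on the boundary. The boundary configurations are then examined according to the signs of the coefficients. Finally, a second case analysis tracks which player reaches the boundary first during learning.

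In this work, we replace these four stages by inequality \eqref{key}, which says that one player's weight advances towards an explicit value by at least a fixed amount per round until it arrives. The proof, in Section~\ref{app:main}, quotes no outside result, computes no gradient, and treats equal and opposite signs together.

We obtain Theorem~3 of \cite{lrg} exactly as stated. Theorem~2 of \cite{lrg} speaks of ``the'' NE, and its proof asserts the formula for every NE. We do not prove that assertion, because it is false (Section~\ref{sec:example}). We prove that the formula holds precisely at the undominated equilibria, and that it holds at every equilibrium on the features whose coefficients vary across environments.

\section{Related Work}

The game, the formula and the algorithm are due to \cite{lrg}. From that paper we also keep the splitting of the risk into blocks, and the observation that the iterates drift at constant speed while no constraint is active. The shortest later treatment that we know is in \cite{linex}, where the formula is used for local explanations. It is a proof sketch for independent features, which again follows the players to the boundary and separates the sign cases.

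With one feature, the game is a rescaled two-voter average voting game. Renault and Trannoy \cite{rt} showed that the equilibrium outcome of such a game is a median of the voters' targets and some fixed values, a rule of the kind studied by Moulin \cite{moulin}. Yamamura and Kawasaki \cite{yk} extended this and proved that best response paths converge. The median is therefore not our idea. The identity between the ``minmod'' formula of \cite{lrg} and a median with zero is also standard in numerical analysis \cite{sh}.

Wu, Zhu, Cai and Zhu \cite{big} study a vector version in which all players measure loss in the same Euclidean norm. They identify the equilibria with the minimizers of a convex potential and best responses with coordinate descent, and they work out the two-player scalar game by cases. Here the players have different covariance matrices, and convergence in the limit is not enough, since the algorithm halts only when a round changes nothing. Iterating a monotone best response map is a classical method \cite{mr}. Our contribution to the proof is an estimate for that map which settles the equilibrium and exact termination at once.

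\section{Background, Problem Formulation, and Approach}

\subsection{Nash Equilibrium and Best Responses}

Environment $e\in\{1,2\}$ has features $\bm X_e\in\mathbb R^n$ and a label $Y_e\in\mathbb R$, with finite second moments. Its risk at a predictor $\bm s$ is $R_e(\bm s)=\mathbb E[(Y_e-\bm s^\T\bm X_e)^2]$. Fix $M>0$ (called $w^{\mathsf{sup}}$ in \cite{lrg}) and let $\mathcal W=[-M,M]^n$. In the \emph{constrained linear regression game} (C-LRG), environment $1$ chooses $\bm u\in\mathcal W$, environment $2$ chooses $\bm v\in\mathcal W$, and each pays its own risk at the \emph{ensemble} $\bm u+\bm v$.

\begin{definition}
An action is a best response if it minimizes the player's risk over $\mathcal W$ with the other action fixed. A NE is a pair of mutual best responses. It is dominated if another NE gives both players a strictly smaller risk.
\end{definition}

\subsection{Constrained Linear Regression Games}

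Put $\bm\Sigma_e=\mathbb E[\bm X_e\bm X_e^\T]$ and $\bm\rho_e=\mathbb E[\bm X_eY_e]$. The next three assumptions are Assumptions~1, 5 and~6 of \cite{lrg}.

\begin{assumption}\label{a:reg}
\textbf{Regularity.} Each $\bm X_e$ is centered and each $\bm\Sigma_e$ is positive definite.
\end{assumption}

\begin{assumption}\label{a:real}
\textbf{Realizability.} Both least squares solutions $\bm w_e^*=\bm\Sigma_e^{-1}\bm\rho_e$ lie in $\mathcal W$.
\end{assumption}

Let $\mathcal U=\{i: w_{1i}^*=w_{2i}^*\}$ and $\mathcal V=\{i: w_{1i}^*\ne w_{2i}^*\}$.

\begin{assumption}\label{a:unc}
\textbf{Varying features are uncorrelated.} $(\bm\Sigma_e)_{ij}=0$ whenever $i\in\mathcal V$, $j\neq i$ and $e\in\{1,2\}$.
\end{assumption}

Define $\bm m\in\mathbb R^n$ by $m_i=\med(0,w_{1i}^*,w_{2i}^*)$, where $\med$ is the middle one of three numbers. This is $0$ if the two coefficients have opposite signs, and is the one nearer to $0$ otherwise. So $\bm m$ is the predictor of \cite{lrg}: with all operations taken entrywise,
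\[
\bm m=\Big(\bm w_1^*\odot\bm 1_{|\bm w_2^*|\ge|\bm w_1^*|}+\bm w_2^*\odot\bm 1_{|\bm w_1^*|>|\bm w_2^*|}\Big)\odot\bm 1_{\bm w_1^*\odot\bm w_2^*\ge\bm 0}.
\]

\begin{theorem}\label{t:ne}
If Assumptions \ref{a:reg}--\ref{a:unc} hold, then C-LRG has a NE with ensemble $\bm m$. The ensemble $\bm s$ of any NE agrees with $\bm m$ on $\mathcal V$, and if $\bm s\ne\bm m$, then $R_e(\bm s)>R_e(\bm m)$ for both $e$. Hence a NE has ensemble $\bm m$ if and only if it is undominated.
\end{theorem}

\subsection{Learning NE of C-LRG}

Algorithm~\ref{alg} is the best response dynamics (BRD) of \cite{lrg}. We call one pass through its loop a \emph{round}.

\begin{algorithm}[ht]
$\bm u\leftarrow\bm 0$, $\bm v\leftarrow\bm 0$\;
\Repeat{the round leaves $(\bm u,\bm v)$ unchanged}{
$\bm u\leftarrow\argmin_{\bm x\in\mathcal W}R_1(\bm x+\bm v)$\;
$\bm v\leftarrow\argmin_{\bm x\in\mathcal W}R_2(\bm u+\bm x)$\;
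}
\KwOut{$\bm u+\bm v$}
\caption{Alternating best responses \cite{lrg}}\label{alg}
\end{algorithm}

Let $N=\max_{i\in\mathcal V}\lceil M/|w_{1i}^*-w_{2i}^*|\rceil$, with $N=0$ if $\mathcal V$ is empty.

\begin{theorem}\label{t:brd}
If Assumptions \ref{a:reg}--\ref{a:unc} hold, then Algorithm~\ref{alg} reaches a NE within $N+1$ rounds, halts, and outputs $\bm m$.
\end{theorem}

\textbf{Dynamics of BRD.} Take a feature with least squares coefficients $a<b$ in environments $1$ and $2$, and put $c=\min(b+M,M)$. One round takes the second player's weight $v$ to a value $v'$ with
\begin{equation}\label{key}
\min\big(v+(b-a),\,c\big)\;\le\;v'\;\le\;c.
\end{equation}
Iterating this inequality leads to Theorem~\ref{t:brd}, and setting $v'=v$ leads to Theorem~\ref{t:ne}. All proofs are given in the Appendix.

\subsubsection{Learning NE of C-LRG: Linear SEMs}

The OOD guarantee of \cite{lrg} concerns the following structural equation model (SEM), whose ideal predictor is $(\bm\gamma,\bm 0)$.

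\begin{assumption}\label{a:sem}
\textbf{Linear SEM with confounders.} For each $e$, $\bm X_e=(\bm X_e^1,\bm X_e^2)\in\mathbb R^p\times\mathbb R^q$ and
\[
Y_e=\bm\gamma^\T\bm X_e^1+\bm\eta_e^\T\bm H_e+\varepsilon_e,\qquad
\bm X_e^2=\bm\Theta_e\bm H_e+\bm\zeta_e,\qquad
\bm\Theta_e\bm\Theta_e^\T=\bm I.
\]
The variables $\bm X_e^1,\bm H_e,\bm\zeta_e,\varepsilon_e$ are independent and centered. The covariances of the first three are a positive definite matrix $\bm A_e$, the identity, and a diagonal matrix $\bm D_e$, respectively.
\end{assumption}

Taking second moments gives
\begin{equation}\label{sem}
\bm\Sigma_e=\mathsf{diag}[\bm A_e,\bm I+\bm D_e],\quad
\bm\rho_e=(\bm A_e\bm\gamma,\bm\Theta_e\bm\eta_e),\quad
\bm w_e^*=\big(\bm\gamma,(\bm I+\bm D_e)^{-1}\bm\Theta_e\bm\eta_e\big),
\end{equation}
so Assumptions \ref{a:reg} and \ref{a:unc} hold. For $\pi\in[0,1]$, the ERM solution $\bm w^\pi$ is the minimizer of $\pi R_1+(1-\pi)R_2$ over $\mathbb R^n$. We recover Proposition~5 of \cite{lrg}.

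\begin{proposition}\label{p:erm}
If Assumptions \ref{a:real} and \ref{a:sem} hold and $\bm w_1^*\ne\bm w_2^*$, then the output $\bm m$ of Algorithm~\ref{alg} satisfies $\|\bm m-(\bm\gamma,\bm 0)\|_2<\|\bm w^\pi-(\bm\gamma,\bm 0)\|_2$ for all but at most one $\pi\in[0,1]$. If $\bm\Theta_1\bm\eta_1$ and $\bm\Theta_2\bm\eta_2$ have opposite signs in every entry, then $\bm m=(\bm\gamma,\bm 0)$.
\end{proposition}

\textbf{Extensions:} Section~\ref{app:ext} characterizes all equilibrium ensembles for arbitrary positive definite covariances, and gives conditions under which $\bm m$ is the only one.

\section{A Counterexample}\label{sec:example}

The word ``undominated'' cannot be dropped from Theorem~\ref{t:ne}, even in the SEM above and however large the box is. In Assumption~\ref{a:sem} take $p=2$, $q=1$, $\bm\gamma=(1,1)$, $\Theta_e=D_e=1$, $\eta_1=-2$, $\eta_2=2$, and
\[
\bm A_1=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad
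\bm A_2=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.
\]

\begin{proposition}\label{p:ce}
For every $M\ge1$, this model satisfies Assumptions \ref{a:reg}--\ref{a:sem} and has $\bm m=(1,1,0)$. The pair $\bm u=(M,-M,-M)$, $\bm v=-\bm u$ is a NE. Its ensemble $\bm 0$ is farther from $(\bm\gamma,0)$ than every ERM solution.
\end{proposition}

Thus Theorem~2 and Proposition~4 of \cite{lrg} do not hold for arbitrary equilibria. On the block $\mathcal U$, the proof in \cite{lrg} infers from a nonzero gradient that a player can improve. In this example both players sit at corners of $\mathcal W$ from which every improving move is infeasible. BRD started at this pair never moves, so the initialization in Algorithm~\ref{alg} cannot be replaced by an arbitrary one.

\section{Conclusion}

The equilibrium formula and the convergence guarantee for linear regression games come from the same estimate for one round of play. The guarantees of \cite{lrg} for Algorithm~\ref{alg} hold in full. The game can also have dominated equilibria, caused by invariant features whose covariance changes between environments, and starting at zero avoids them.

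\section{Appendix}

We write $[x]=\max(-M,\min(x,M))$ for the point of $[-M,M]$ nearest to $x$. This function is odd and nondecreasing, and $[x]\ge\min(x,M)$.

\subsection{Theorems \ref{t:ne} and \ref{t:brd}}\label{app:main}

We must show that Algorithm~\ref{alg} settles on a NE with ensemble $\bm m$ within $N+1$ rounds, and that any other equilibrium ensemble agrees with $\bm m$ on $\mathcal V$ and is worse for both players.

\begin{proof}
\textbf{Splitting.} Completing the square gives
\begin{equation}\label{square}
R_e(\bm s)=R_e(\bm w_e^*)+(\bm s-\bm w_e^*)^\T\bm\Sigma_e(\bm s-\bm w_e^*).
\end{equation}
This is strictly convex, so best responses are unique and the NE are the pairs that a round leaves unchanged. By Assumption~\ref{a:unc}, the quadratic form is a sum of one term for the block $\mathcal U$ and one term for each $i\in\mathcal V$. Since $\mathcal W$ is a box, a best response minimizes these terms separately.

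\textbf{One coordinate.} Fix $i\in\mathcal V$, write $a=w_{1i}^*$ and $b=w_{2i}^*$, and drop the index $i$. A round sends $v$ to
\[
u=[a-v],\qquad v'=[b-u].
\]
Negating all these numbers if necessary, which also negates the median, we may assume $-M\le a<b\le M$. Put $c=[b+M]=\min(b+M,M)$, which lies in $[0,M]$. From $-M\le u\le\max(a-v,-M)$ we get
\[
\min(v+b-a,\;b+M)\;\le\;b-u\;\le\;b+M,
\]
and applying $[\,\cdot\,]$ gives \eqref{key}:
\[
\min(v+b-a,\;c)\;\le\;v'\;\le\;c.
\]
When $v=c$ we have $a-c\le M$, so $u=\max(a-c,-M)$ and
\begin{equation}\label{value}
u+v=\max(a,\,c-M)=\max\big(a,\min(b,0)\big)=\med(0,a,b).
\end{equation}

\textbf{The algorithm.} On $\mathcal U$, the first player opens with the common least squares solution, the second answers with $\bm 0$, and neither moves again. There the ensemble equals $\bm m$. On each coordinate of $\mathcal V$, \eqref{key} shows that $v$ climbs from $0$ to $c$ within $N$ rounds and stays there. So the pair $(\bm u,\bm v)$ is constant from round $N+1$ on, and its ensemble is $\bm m$ by \eqref{value}. This proves Theorem~\ref{t:brd} and the existence claim in Theorem~\ref{t:ne}.

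\textbf{Any equilibrium.} At a NE we have $v'=v$, so \eqref{key} forces $v=c$. By \eqref{value}, its ensemble $\bm s$ agrees with $\bm m$ on $\mathcal V$. For both $e$, the remaining $\mathcal U$-term of \eqref{square} vanishes at $\bm m$, and it is positive at $\bm s$ unless $\bm s=\bm m$.
\end{proof}

\subsection{Proposition \ref{p:erm}}

We compare the distances of $\bm m$ and $\bm w^\pi$ from $(\bm\gamma,\bm 0)$.

\begin{proof}
By \eqref{sem} and \eqref{square}, the first $p$ entries of both vectors are $\bm\gamma$. For $i>p$,
\[
w_i^\pi=\lambda_iw_{1i}^*+(1-\lambda_i)w_{2i}^*,\qquad
\lambda_i=\frac{\pi(\bm\Sigma_1)_{ii}}{\pi(\bm\Sigma_1)_{ii}+(1-\pi)(\bm\Sigma_2)_{ii}}\in[0,1].
\]
So $w_i^\pi$ lies on the segment between $w_{1i}^*$ and $w_{2i}^*$, whose unique point nearest to $0$ is $m_i$. This gives the strict inequality unless $\bm w^\pi=\bm m$. Each $\lambda_i$ is strictly increasing in $\pi$ and $\bm w_1^*\ne\bm w_2^*$, so that happens for at most one $\pi$. If the signs are opposite, then $m_i=0$ for all $i>p$ by \eqref{sem}.
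\end{proof}

\subsection{Proposition \ref{p:ce}}

We check that the model of Section~\ref{sec:example} has a NE with ensemble $\bm 0\ne\bm m$.

\begin{proof}
Both matrices $\bm A_e$ have trace $6$ and determinant $1$, so they are positive definite. By \eqref{sem},
\[
\bm w_1^*=(1,1,-1),\quad\bm w_2^*=(1,1,1),\quad
\bm\rho_1=(3,-1,-2),\quad\bm\rho_2=(-1,3,2).
\]
Hence the assumptions hold and $\bm m=(1,1,0)$. In the given pair, player $e$ plays $M\sgn(\bm\rho_e)$, which maximizes $\bm\rho_e^\T\bm x$ over $\bm x\in\mathcal W$. Any feasible change $\bm z\ne\bm 0$ of that action therefore has $\bm\rho_e^\T\bm z\le0$. It moves the ensemble from $\bm 0$ to $\bm z$, and
\[
R_e(\bm z)-R_e(\bm 0)=\bm z^\T\bm\Sigma_e\bm z-2\bm\rho_e^\T\bm z>0.
\]
So the pair is a NE. Finally, $\bm w^\pi=(1,1,1-2\pi)$ is within distance $1$ of $(1,1,0)$, whereas $\bm 0$ is at distance $\sqrt2$.
\end{proof}

\subsection{Extensions}\label{app:ext}

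Nothing above depends on this section. For $\bm s\in[-2M,2M]^n$ put
\[
\bm g=\bm\Sigma_1(\bm s-\bm w_1^*),\qquad
\bm h=\bm\Sigma_2(\bm s-\bm w_2^*),\qquad
F_i=\med(s_i,g_i,h_i).
\]

\begin{proposition}
If Assumption~\ref{a:reg} holds, then $\bm s$ is the ensemble of a NE if and only if $s_i=-2M\sgn F_i$ for every $i$ with $F_i\ne0$. Suppose further that Assumptions \ref{a:real} and \ref{a:unc} hold, and that the $\mathcal U$-blocks of $\bm\Sigma_1$ and $\bm\Sigma_2$ are equal or one of them is diagonal. Then every NE has ensemble $\bm m$.
\end{proposition}

\begin{proof}
The convex risks have gradients $2\bm g$ and $2\bm h$ at $\bm s$. So $\bm u,\bm v\in\mathcal W$ with sum $\bm s$ form a NE exactly when, for every $i$,
\begin{equation}\label{foc}
u_i=-M\sgn g_i\ \text{ if }g_i\ne0,\qquad v_i=-M\sgn h_i\ \text{ if }h_i\ne0.
\end{equation}
Suppose \eqref{foc} holds and $F_i>0$, so that at least two of $s_i,g_i,h_i$ are positive. Then one player is at $-M$, whence $s_i\le0$. So $g_i,h_i>0$ and $s_i=-2M$. The case $F_i<0$ is symmetric.

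Conversely, suppose $\bm s$ meets the stated condition, and fix $i$. By the symmetries of \eqref{foc} under negation and exchange of the players, we may assume $s_i\ge0$ and $h_i\le g_i$. Then $F_i\le0$, so at most one of $s_i,g_i,h_i$ is positive, and $h_i\le0$. Take $v_i=M$ and $u_i=s_i-M$. If $g_i>0$, then $s_i=0$ and $u_i=-M$. If $g_i<0$, then $F_i<0$, so $s_i=2M$ and $u_i=M$. Thus \eqref{foc} holds.

For the last claim, assume by symmetry that the blocks are equal or that the block of $\bm\Sigma_1$ is diagonal. Let $\bm s$ be an equilibrium ensemble. By Theorem~\ref{t:ne}, $\bm d=\bm s-\bm m$ is supported on $\mathcal U$, and for $i\in\mathcal U$ we have $g_i=(\bm\Sigma_1\bm d)_i$ and $h_i=(\bm\Sigma_2\bm d)_i$. If $d_i>0$, then $s_i>-2M$, so by \eqref{foc} $g_i$ and $h_i$ are not both positive. Since $g_i=h_i$ or $g_i>0$, we get $h_i\le0$. Likewise $d_i<0$ gives $h_i\ge0$. Hence $\bm d^\T\bm\Sigma_2\bm d=\sum_{i\in\mathcal U}d_ih_i\le0$, and $\bm d=\bm 0$.
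\end{proof}

\end{document}
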